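# No Architecture Escapes the Trade-off between Stability and Discriminability

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filters that are robust to deformations of a manifold cannot discriminate high frequencies. Scattering transforms and deep networks are designed to avoid this limitation through nonlinearities, but it has been unknown how far any architecture can succeed. We answer this question for arbitrary nonexpansive maps from signals on a closed manifold to a Hilbert space. Suppose that a deformation of $C^1$ size $\gamma$ moves the representation of a unit signal by at most $B\gamma$. We prove that the best mean squared separation of two random signals of bandwidth $\Lambda$ has exact order $\log B/\log\Lambda$ for $\log\Lambda\le B\le\Lambda$. For fixed $B$ it is $(\log\Lambda)^{-1+o(1)}$. Every stable representation therefore sends almost all high-frequency signals to nearly the same point, although they are not small deformations of one another. The regularity $C^1$ is the exact threshold: for $C^{1,\alpha}$ deformations, the optimal squared separation is of order $\alpha$ at all large bandwidths.

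## 1 Introduction

A representation used for classification should change little under additive noise and under small deformations of the domain. It should also keep different signals apart. Low-pass filtering meets the first two requirements by discarding fine detail. Meeting all three is the aim of Mallat's scattering transform [5], and Perlmutter, Gao, Wolf and Hirn pose the same problem on manifolds [6, Section 3.1].

For spectral filters the obstacle is understood. Wang, Cerviño and Ribeiro [1] study graph neural networks tested on a deformed copy of the training manifold. They read this model mismatch in two ways, as a perturbation of the signal and as a relative perturbation of the Laplacian. The second reading shows that high frequencies move the most. Robust filters are therefore nearly flat at high frequencies and cannot tell them apart.

This reasoning concerns frequency responses, so it does not limit a general nonlinear map. Indeed, stable nonlinear representations can preserve all the energy of a signal [5]. Preserving energy is weaker than preserving distances, however, and the basic question has remained open:

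> Can any representation be stable to deformations and still keep distinct high-frequency signals apart, uniformly in the bandwidth?

We show that the answer is no when mismatch is measured, as in [1], by its displacement and its Jacobian. The proof extends the two readings of mismatch to nonlinear maps. They allow us to move a deformation from a random signal onto the white noise that generates it. In the Wiener chaos expansion, the representation becomes a sequence of kernels on the products $\mathcal M^k$, and deformations act linearly on each kernel. Stability forces the kernels of low order to be nearly constant on a small number of cells, which leaves too few features to identify the signal.

The contributions are the following.

1. We bound the discriminability of every stable representation, whatever its depth, width or output dimension.
2. We construct a network that attains the bound up to constants for $\log\Lambda\le B\le\Lambda$, and up to powers of $\log\log\Lambda$ for smaller $B$.
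3. We show that the collapse disappears as soon as the size of a deformation includes a Hölder seminorm of its Jacobian.

## 2 Related Works

### 2.1 Stability and Discriminability of Graph and Manifold Networks

Gama, Bruna and Ribeiro [3] identified the trade-off for integral Lipschitz graph filters. Wang, Ruiz and Ribeiro [2] carried it to manifolds by writing deformations as perturbations of the Laplacian, and [1] applied it to generalization. Lemma 1 below is a Hilbert–Schmidt form of their idea. Pfrommer, Ribeiro and Gama [4] compare the discriminability of a single-layer network with that of a filter bank. Each of these results concerns a prescribed architecture.

### 2.2 Deformation-Stable Representations

Stability is known for scattering transforms [5, 6] and convolutional kernel networks [9]. Nicola and Trapasso [7] prove it for scattering under $C^{1,\alpha}$ deformations, and Getter and Trapasso [8] study its dependence on the frequency decomposition. Mallat and Waldspurger [10] show that the inverse of a wavelet modulus is not uniformly continuous. We know of no earlier bound that applies to all deformation-stable representations. Our construction uses homogeneous patch kernels, as in [9], and matrix square-root pooling, as in [16].

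### 2.3 Metric Embeddings

The closest results in spirit are the Fourier-analytic lower bounds for edit distance of Khot and Naor [11], Krauthgamer and Rabani [12], and Andoni and Krauthgamer [13]. From them we take the idea of setting stability to noise against stability to shifts. They treat discrete strings, and their statements do not cover smooth deformations of $L^2$ signals. Describing a signal recursively by unordered collections of patches is an idea used by Ostrovsky and Rabani [14]. Bi-Lipschitz invariants for isometric group actions are studied in [15].

## 3 Signals on Manifolds

Let $\mathcal M\subset\mathbb R^N$ be a smooth, closed, connected manifold of dimension $d\ge1$, with volume measure $\mu$. Signals are real functions in $L^2(\mathcal M)$. The Laplace–Beltrami operator $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_i$. We use the classical uniform estimates [17]

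$$
\sum_{\lambda_i\le\Lambda^2}\phi_i(x)^2=c_d\Lambda^d+O(\Lambda^{d-1}),\qquad
\sum_{\lambda_i\le\Lambda^2}|\nabla\phi_i(x)|^2=O(\Lambda^{d+2}).\tag{1}
$$

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal M$. The bandwidth $\Lambda$ is always assumed large.

**Definition 1.** Let $n\asymp\Lambda^d$ be the number of eigenvalues $\lambda_i\le\Lambda^2$. A *random signal of bandwidth $\Lambda$* is
$$
f=n^{-1/2}\sum_{i\le n}\xi_i\phi_i,
$$
where the $\xi_i$ are independent standard Gaussians.

The direction of $f$ is uniform among bandlimited signals, and its norm concentrates at $1$.

## 4 Discriminability under Model Mismatch

### 4.1 Mismatch and Stable Representations

A *deformation* is a smooth diffeomorphism $\tau$ of $\mathcal M$ with
$$
\gamma(\tau):=\sup|\tau-\mathrm{id}|+\sup\|D(\tau-\mathrm{id})\|\le\tfrac12,
$$
where $\tau-\mathrm{id}$ is regarded as a map into $\mathbb R^N$.

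**Definition 2.** A map $\Phi$ from $L^2(\mathcal M)$ to a real Hilbert space $\mathcal H$ is *$B$-stable* if, for all signals $f,g$ and all deformations $\tau$,
$$
\|\Phi(f)-\Phi(g)\|\le\|f-g\|,\qquad
\|\Phi(f\circ\tau)-\Phi(f)\|\le B\gamma(\tau)\|f\|.
$$

The first inequality is a normalization, available for any Lipschitz map. The second compares outputs without realigning them. It is the requirement for pooled, or graph-level, features. Node-level maps that merely commute with deformations, such as the identity, are not at issue here.

**Definition 3.** Let $f,f'$ be independent random signals of bandwidth $\Lambda$. The *optimal discriminability* is
$$
V(\Lambda,B)=\sup\big\{\mathbb E\|\Phi(f)-\Phi(f')\|^2:\ \Phi\text{ is }B\text{-stable}\big\}.
$$

Stability directly forces two signals to have close representations when they are close in the deformation distance
$$
\Delta(f,g)=\inf_\tau\big(\|f\circ\tau-g\|+\gamma(\tau)\|f\|\big).
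$$
Distances of this kind come from pattern theory [21]. Random signals are far apart in this sense.

**Proposition 1.** *With probability at least $1-Ce^{-cn}$, we have $\Delta(f,f')\ge c$.*

*Proof.* See Appendix A.1.

### 4.2 The Optimal Trade-off

**Theorem 1.** *For every $B\ge1$,*
$$
V(\Lambda,B)\le C\,\frac{\log(B\log\Lambda)}{\log\Lambda}.
$$
*Moreover, if $\Phi$ is $B$-stable and $t>0$, then with probability at least $1-e^{-nt^2/2}$,*
$$
\|\Phi(f)-\mathbb E\Phi(f)\|\le C\Big(\frac{\log(B\log\Lambda)}{\log\Lambda}\Big)^{1/2}+t.
$$

*Proof.* See Appendix A.2.

Theorem 1 and Proposition 1 settle the question of the introduction. There is no stable $\Phi$, and no nondecreasing $\omega$ positive on $(0,\infty)$, such that
$$
\|\Phi(f)-\Phi(g)\|\ge\omega(\Delta(f,g))\qquad\text{whenever }\|f\|,\|g\|\le2.
$$
In particular, the deformation distance has no bi-Lipschitz Hilbert representation. The failure occurs on most pairs of signals of large bandwidth.

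**Remark 1.** If $\dim\mathcal H\ll n$, collapse follows from Gaussian concentration alone. Theorem 1 places no restriction on $\mathcal H$, and then deformations are essential. On a flat torus, for example, the Fourier modulus is nonexpansive and translation invariant, yet it separates random signals by a constant.

**Theorem 2.** *If $(\log\log\Lambda)^5\le B\le\Lambda$, then*
$$
V(\Lambda,B)\ge c\,\frac{\log B}{\log\Lambda}.
$$
*For every $B\ge1$, we have $V(\Lambda,B)\ge c\,(\log\Lambda)^{-1}(\log\log\Lambda)^{-10}$.*

*Proof.* See Appendix A.3.

**Remark 2.** The two theorems give
$$
V(\Lambda,B)\asymp\frac{\log B}{\log\Lambda}\qquad(\log\Lambda\le B\le\Lambda).
$$
Constant discriminability thus requires a sensitivity to mismatch that is a positive power of the bandwidth, and any positive power suffices.

### 4.3 Extension to Smoother Mismatch

For $0<\alpha\le1$, let $\gamma_\alpha(\tau)$ be $\gamma(\tau)$ plus the $\alpha$-Hölder seminorm of $D(\tau-\mathrm{id})$, computed in a fixed finite atlas. Define $V_\alpha(\Lambda)$ as in Definition 3, with $B=1$ and with $\gamma_\alpha$ in place of $\gamma$ in the stability inequality. The case $\alpha=1$ charges for second derivatives, as in [5].

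**Theorem 3.** *For each $\alpha\in(0,1]$ and all $\Lambda\ge\Lambda_0(\alpha,\mathcal M)$,*
$$
c\,\alpha\le V_\alpha(\Lambda)\le C\alpha .
$$

*Proof.* See Appendix A.4.

A $C^{1,\alpha}$ deformation is almost affine on patches that contain polynomially many wavelengths, and affine maps form a finite-dimensional family that a network can pool over. A $C^1$ deformation can act independently at every scale. This difference accounts for the threshold.

## 5 Conclusion

The trade-off between robustness to mismatch and discrimination of high frequencies holds for every Hilbert-valued representation. We determined its order and showed that $C^1$ is the exact regularity at which it forces a collapse. For bounded $B$, our bounds still differ by a power of $\log\log\Lambda$. The networks in Theorems 2 and 3 depend on the bandwidth and separate random pairs. We do not claim that they separate every pair.

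## A Proofs

We use Gaussian concentration in the following form: a real $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$. Every deformation has Jacobian at least $2^{-d}$, so $\|f\circ\tau\|\lesssim\|f\|$.

### A.1 Proof of Proposition 1

Outside an event of probability $Ce^{-cn}$, both $\|f\|$ and $\|f'\|$ lie in $[0.9,1.1]$. Suppose that two deformations satisfy $\sup|\tau-\sigma|\le\eta/\Lambda$, with $\eta$ small. The Sobolev inequality on balls of radius $1/\Lambda$ and the bounds $\|f\|_{H^j}\lesssim\Lambda^j\|f\|$ for $j\le d+1$ give
$$
\|f\circ\tau-f\circ\sigma\|^2\lesssim\frac{\eta^2}{\Lambda^2}\int\sup_{\operatorname{dist}(x,y)\le1/\Lambda}|\nabla f(y)|^2\,d\mu(x)\lesssim\eta^2.
$$
Fix $\eta$ so that $\|f\circ\tau-f\circ\sigma\|\le0.1$.

The unit ball of Lipschitz functions on $\mathcal M$ has sup-norm entropy $O(t^{-d})$ at precision $t$ [20]. Hence the deformations with $\gamma(\tau)\le\varepsilon$ contain an $\eta/\Lambda$-net of size $\exp(C\varepsilon^dn)$.

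Given $f$, each $\langle f\circ\sigma,f'\rangle$ is a centered Gaussian of variance $O(1/n)$. For a small fixed $\varepsilon$, a union bound shows that with probability $1-e^{-cn}$ these products are at most $0.1$ throughout the net. Then $\|f\circ\tau-f'\|\ge1/2$ whenever $\gamma(\tau)\le\varepsilon$. Every other deformation has $\gamma(\tau)\|f\|\ge0.9\varepsilon$. ∎

### A.2 Proof of Theorem 1

Put $\ell=\log\Lambda$ and $Q=B\ell$. Let $h$ equal $1$ on $[0,\Lambda^2]$, vanish beyond $(1+1/\ell)\Lambda^2$, and be linear in between. Let $H=h(\mathcal L)$, and let $E$ be its range. By (1), $n':=\dim E\le(1+C/\ell)n$.

**Lemma 1.** *For a smooth vector field $v$, the operator $X=v\cdot\nabla+\frac12\operatorname{div}v$ satisfies*
$$
\|[H,X]\|_{\rm HS}\lesssim\ell\sqrt n\,\|v\|_{C^1}.
$$

*Proof.* Let $X_{ij}$ and $D_{ij}$ be the matrices of $X$ and of multiplication by $\operatorname{div}v$ in the eigenbasis. The first is antisymmetric. Integration by parts gives
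$$
\int\nabla(v\cdot\nabla\phi_j)\cdot\nabla\phi_i+\nabla\phi_j\cdot\nabla(v\cdot\nabla\phi_i)\,d\mu
=\int\big\langle(\nabla v+\nabla v^{\top}-\operatorname{div}v)\nabla\phi_i,\nabla\phi_j\big\rangle\,d\mu=:R_{ij}.
$$
Evaluating the left side with the eigenvalue equation yields
$$
(\lambda_i-\lambda_j)X_{ij}=R_{ij}+\tfrac12(\lambda_i+\lambda_j)D_{ij}.
$$
This expresses the deformation as a relative perturbation of $\mathcal L$. The filter satisfies the integral Lipschitz bound
$$
|h(\lambda)-h(\lambda')|\lesssim\ell\,\frac{|\lambda-\lambda'|}{\lambda+\lambda'+\Lambda^2}.
$$
Therefore
$$
|[H,X]_{ij}|\lesssim\ell\big(|R_{ij}|/\sqrt{\lambda_i\lambda_j}+|D_{ij}|\big),
$$
where the quotient is read as zero if $\lambda_i\lambda_j=0$. The matrices $(R_{ij}/\sqrt{\lambda_i\lambda_j})$ and $(D_{ij})$ have operator norm $O(\|v\|_{C^1})$, which also bounds the Euclidean norm of each row and column. Finally, $[H,X]_{ij}=0$ unless $\min(i,j)\le n'$. ∎

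**The chaos expansion.** Let $W$ be white noise on $L^2(\mathcal M)$, and take $\xi_i=W(\phi_i)$ in Definition 1. Put
$$
g=n^{-1/2}HW,\qquad F(W)=\Phi(g).
$$
Then $\mathbb E\|f-g\|^2\lesssim1/\ell$, so it suffices to bound $\mathbb E\|F-\mathbb EF\|^2$. The map $F$ is an $n^{-1/2}$-Lipschitz function of the projection of $W$ onto $E$.

Expand $F$ in multiple Wiener integrals [18]:
$$
F=\mathbb EF+\sum_{k\ge1}(k!)^{-1/2}I_k(A_k).
$$
The kernels $A_k\in E^{\otimes k}\otimes\mathcal H$ are smooth symmetric $\mathcal H$-valued functions on $\mathcal M^k$. We use three standard facts:

- $\mathbb E\|F-\mathbb EF\|^2=\sum_k\|A_k\|^2$.
- For an orthogonal operator $U$, the kernels of $F(UW)$ are $(U^{-1})^{\otimes k}A_k$.
- For $u\in E$, $\ \mathbb E\|DF\cdot u\|^2=\sum_kk\,\big\|\int A_k(x,\cdot)u(x)\,d\mu(x)\big\|^2$.

The left side of the last identity is at most $\|u\|^2/n$. Sum it over an orthonormal basis of $E$, or apply it to the reproducing kernel of $E$ at a point $x$ and use (1). This gives, respectively,
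$$
\sum_kk\|A_k\|^2\le2,\qquad \sup_x\sum_kk\|A_k(x,\cdot)\|^2\lesssim1.\tag{2}
$$

For a unit vector $e\in\mathcal H$, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle F,e\rangle\le1/n$. Thus $A_k$ has norm at most $n^{-1/2}$ as an operator from $\mathcal H$ to $L^2(\mathcal M^k)$. Every orthogonal projection $\Pi$ on $L^2(\mathcal M^k)$ consequently satisfies
$$
\|\Pi A_k\|^2\le\operatorname{rank}(\Pi)/n.\tag{3}
$$

We will find a projection of small rank that captures $A_k$. Fix $k\le\ell$, write $A=A_k$, and set
$$
\partial_vA(x)=\sum_{i=1}^kv(x_i)\cdot\nabla_iA(x).
$$

**Lemma 2.** *Every Lipschitz vector field $v$ satisfies $\|\partial_vA\|\lesssim Q\|v\|_{W^{1,\infty}}$.*

*Proof.* By approximation and scaling, assume that $v$ is smooth and $\|v\|_{C^1}=1$. Let $\tau_t$ be its flow. The operators $U_tu=(\operatorname{Jac}\tau_t)^{1/2}u\circ\tau_t$ are orthogonal and have generator $X$.

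For small $t>0$, we have $\gamma(\tau_t)\lesssim t$ and $\|U_tu-u\circ\tau_t\|\lesssim t\|u\|$. Stability gives
$$
\|F(U_tW)-F(W)\|\le n^{-1/2}\|[H,U_t]W\|+\|\Phi(U_tg)-\Phi(g)\|\le n^{-1/2}\|[H,U_t]W\|+CBt\|g\|.
$$
Since $\|[H,U_t]\|_{\rm HS}\le t\|[H,X]\|_{\rm HS}$, Lemma 1 bounds the root mean square of the right side by $CtQ$. Projecting onto the $k$th chaos gives $\|U_{-t}^{\otimes k}A-A\|\lesssim tQ$.

Divide by $t$ and let $t\to0$. The divergence terms contribute $O(k\|A\|)=O(Q)$, and the remaining term is $-\partial_vA$. ∎

**Moving clusters of points.** Triangulate $\mathcal M$ smoothly. Up to a null set, this identifies $\mathcal M$ with a finite union $\Omega\subset\mathbb R^d$ of open simplices with disjoint closures. We may assume $\operatorname{diam}\Omega\le1$. The density of $\mu$ is smooth and positive on each closed simplex. Define two sets of configurations in $\Omega^k$:

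- $Y$ consists of those whose points are at distance at least $1/\ell$ from $\partial\Omega$ and at least $\Lambda^{-2}$ from one another.
- $Z\subset Y$ is defined in the same way, with $2/\ell$ and $2\Lambda^{-2}$.

For a nonempty $I\subset\{1,\dots,k\}$, put $s_I(x)=\min_{i\in I,\,j\notin I}|x_i-x_j|$, with $s_I=1$ for the full set. Let
$$
\Gamma(x)=\max_I\ s_I(x)\,\Big\|\sum_{i\in I}\nabla_iA(x)\Big\|.
$$

**Lemma 3.** *We have $\int_Y\Gamma^2\,d\mu^k\lesssim Q^7$.*

*Proof.* Let $\eta(x)=\prod_{b=1}^d(1-|x^b|)_+$, and put $\eta_{j,z}(x)=2^{-j}\eta(2^jx-z)$ for $j\ge0$ and $z\in\mathbb Z^d$. For each $j$, each coordinate vector $e_b$ and any choice of signs, the field $\sum_z\pm\eta_{j,z}e_b$ has $W^{1,\infty}$ norm $O(1)$. Cutting it off within distance $1/\ell$ of $\partial\Omega$ gives a field on $\mathcal M$ of norm $O(\ell)$. Apply Lemma 2 and average over independent signs:
$$
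\sum_z\int_Y\|\partial_{\eta_{j,z}e_b}A\|^2\,d\mu^k\lesssim Q^4.\tag{4}
$$

Fix $x\in Y$ and $I$, and write $s=s_I(x)$. The function
$$
u(y)=\min\big\{s,\ \big(2s-3\operatorname{dist}(y,\{x_i\}_{i\in I})\big)_+\big\}
$$
is $3$-Lipschitz. Within distance $s/3$ of $x_i$, it equals $s$ if $i\in I$ and $0$ otherwise.

Let $u_j$ be the multilinear interpolant of $u$ on $2^{-j}\mathbb Z^d$. Choose $j_*\asymp\ell$ with $2^{-j_*}\sqrt d\le\Lambda^{-2}/3$, so that $u_{j_*}(x_i)=u(x_i)$ for every $i$. The interpolation spaces are nested and $|u_j-u_{j-1}|\lesssim2^{-j}$. Hence
$$
u_{j_*}=\sum_{j\le j_*}\sum_zc_{j,z}\eta_{j,z},\qquad|c_{j,z}|\lesssim1.
$$
Only $O(k\ell)$ of these functions are nonzero at some $x_i$. By Cauchy–Schwarz,
$$
\Gamma(x)^2\lesssim k\ell\sum_{j\le j_*}\sum_{z,b}\|\partial_{\eta_{j,z}e_b}A(x)\|^2.
$$
Integrate and use (4). ∎

**Lemma 4.** *There is an orthogonal projection $\Pi$ of rank at most $Q^{C_0k}$, where $C_0\ge1$ depends only on $\mathcal M$, such that*
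$$
\|A-\Pi A\|^2\le\int_{Z^c}\|A\|^2\,d\mu^k+CQ^{-2}.
$$

*Proof.* Put $\delta=Q^{-7}$. Partition $\mathbb R^d\setminus\{0\}$ into cubes whose diameter is at most $\delta$ times their distance to $0$, using $O(\delta^{-d})$ cubes in each dyadic shell.

A tree $\mathcal T$ on $\{1,\dots,k\}$, rooted at $1$, defines linear coordinates $y_0=x_1$ and $y_e=x_i-x_j$, where the edge $e$ joins $i$ to its parent $j$. A *$\mathcal T$-box* is a product in these coordinates of one cube of our partition for each $y_e$, and of a cube from a fixed grid of diameter $\delta$ for $y_0$.

Choose independent weights $\theta_{ij}$, uniform in $[1,2]$, for the unordered pairs. Suppose that $\mathcal T$ is a minimum spanning tree for the lengths $\theta_{ij}|x_i-x_j|$. Let $I_e$ be the set of vertices that $e$ separates from the root. A tree edge is a shortest edge across its cut, so
$$
|y_e|\le2s_{I_e}(x).\tag{5}
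$$
Summing along paths of the tree, every $x'$ in the same $\mathcal T$-box as $x\in\Omega^k$ satisfies
$$
|(x_i'-x_j')-(x_i-x_j)|\le2k\delta|x_i-x_j|,\qquad|x_i'-x_i|\le k\delta.\tag{6}
$$

Call a $\mathcal T$-box a *cell* if it meets $Z$ and $\mathcal T$ is the unique minimum spanning tree at each of its points. Distinct cells are disjoint, and by (6) they lie in $Y$. There are at most $k^k$ trees, and each $y_e$ ranges over $O(\ell)$ shells. The number of cells is therefore at most $(Ck\ell\delta^{-d})^k\le Q^{C_0k}$. Let $\Pi$ project onto the span of their indicators.

We first show that the cells cover most of $Z$. Fix $x\in Z$. Except with probability $O(k^5\delta)$, the numbers $\log(\theta_{ij}|x_i-x_j|)$ differ pairwise by more than $10k\delta$. In that case (6) shows that their order is constant on the box of $x$. The order determines the minimum spanning tree, so this box is a cell. By Fubini's theorem and (2), we can fix the weights so that the uncovered part of $Z$ contributes $O(k^5\delta)=O(Q^{-2})$ to $\|A\|^2$.

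Now consider one cell. By (6), the density of $\mu^k$ varies on it by a factor at most $e^{Ck^2\delta}\le C$. The Poincaré inequality on a product of cubes holds with a constant independent of the number of factors, because variance tensorizes. We also have
$$
\nabla_{y_e}A=\sum_{i\in I_e}\nabla_iA,\qquad\nabla_{y_0}A=\sum_{i=1}^k\nabla_iA.
$$
Using (5), we obtain
$$
\int_{\rm cell}\|A-\Pi A\|^2\lesssim\delta^2\int_{\rm cell}\Big(\|\nabla_{y_0}A\|^2+\sum_e|y_e|^2\|\nabla_{y_e}A\|^2\Big)\lesssim k\delta^2\int_{\rm cell}\Gamma^2.
$$
By Lemma 3, the sum over all cells is $O(k\delta^2Q^7)=O(Q^{-2})$. ∎

**Completion of the proof.** A configuration lies outside $Z$ for one of two reasons.

First, some point may lie within $2/\ell$ of $\partial\Omega$. By symmetry and the second bound in (2), these configurations contribute $O(1/\ell)$ to $\sum_k\|A_k\|^2$.

Second, two points may lie within $2\Lambda^{-2}$ of each other. Since $A_k$ is bandlimited in each variable, (1) gives
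$$
\|A_k(x)\|^2\lesssim\Lambda^d\int\|A_k(y,x_2,\dots,x_k)\|^2\,d\mu(y).
$$
These configurations thus contribute $O(k^2\Lambda^{-d}\|A_k\|^2)$, and the sum over $k\le\ell$ is $O(\ell/\Lambda)$.

Take $K=\lfloor\ell/(2C_0\log Q)\rfloor$, so that $K\le\ell$ and $Q^{C_0K}\le\sqrt\Lambda$. Use (3) and Lemma 4 for $k\le K$, and (2) for $k>K$:
$$
\sum_k\|A_k\|^2\lesssim\frac{\ell\sqrt\Lambda}{n}+\frac1\ell+\frac{\ell}{Q^2}+\frac1{K+1}\lesssim\frac{\log Q}{\ell}.
$$
Since $\mathbb E\|\Phi(f)-\Phi(f')\|^2=2\,\mathbb E\|\Phi(f)-\mathbb E\Phi(f)\|^2$, the first assertion follows. The second is Gaussian concentration for $\|\Phi(f)-\mathbb E\Phi(f)\|$, which is $n^{-1/2}$-Lipschitz in $\xi$. ∎

### A.3 Proof of Theorem 2

**Two operations.** For a vector $p$ in a Hilbert space, put
$$
P_m(p)=p^{\otimes m}/\|p\|^{m-1},\qquad P_m(0)=0.
$$
This map preserves norms and raises cosines to the power $m$. It is $\sqrt m$-Lipschitz because $1-t^m\le m(1-t)$ on $[-1,1]$.

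For a square-integrable Hilbert-valued function $\psi$, let $\Psi$ be the Hilbert–Schmidt operator $e\mapsto\langle\psi(\cdot),e\rangle$. Put
$$
\operatorname{Pool}(\psi)=(\Psi^*\Psi)^{1/2}=\Big(\int\psi(z)\otimes\psi(z)\,dz\Big)^{1/2},
$$
regarded as a vector in the space of Hilbert–Schmidt operators. Pooling preserves norms. It is unchanged when $\psi$ is replaced by $(\operatorname{Jac}\sigma)^{1/2}\psi\circ\sigma$ for a change of variables $\sigma$. It is $\sqrt2$-Lipschitz by the Araki–Yamagami inequality $\||\Psi|-|\Psi'|\|_{\rm HS}\le\sqrt2\|\Psi-\Psi'\|_{\rm HS}$ [19]. Finally, polar decomposition gives
$$
0\le\langle\operatorname{Pool}\psi,\operatorname{Pool}\psi'\rangle\le\|\Psi\Psi'^*\|_{\rm tr}\le\Big(\operatorname{rank}\Psi\iint\langle\psi(z),\psi'(z')\rangle^2\,dz\,dz'\Big)^{1/2}.\tag{7}
$$

**Lemma 5.** *Let $w$ be supported in the unit ball of $\mathbb R^\nu$, with $\int w^2=1$. Let $p,p'$ be independent Hilbert-valued random fields on this ball, and let $T\ge3$ and $\varepsilon>0$. Suppose that both fields satisfy*

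1. *$\mathbb E\|p(z)\|^2\asymp1$ and $\mathbb E\|p(z)-p(z')\|^2\lesssim T^2|z-z'|^2$;*
2. *each $p(z)$ is an $\varepsilon^{3/2}$-Lipschitz function of a standard Gaussian vector.*

*Suppose also that $|\langle\mathbb Ep(z),\mathbb Ep'(z')\rangle|\le\varepsilon$ for all $z,z'$. There is a constant $C_1$, depending only on $\nu$ and the constants in condition 1, such that if $1/\varepsilon\ge C_1\log T$ and $m=\lceil C_1\log T/\log(1/\varepsilon)\rceil$, then*
$$
\mathbb E\big\langle\operatorname{Pool}(wP_mp),\operatorname{Pool}(wP_mp')\big\rangle\lesssim1/T.
$$

*Proof.* Fix $z,z'$ and omit them from the notation. By concentration, $\|p\|\asymp\|p'\|\asymp1$ outside an event of probability $Ce^{-c/\varepsilon}$. Write
$$
\langle p,p'\rangle=\langle p-\mathbb Ep,p'\rangle+\langle\mathbb Ep,p'-\mathbb Ep'\rangle+\langle\mathbb Ep,\mathbb Ep'\rangle.
$$
Apply concentration to the first term conditionally on $p'$, and then to the second. Outside an event of probability $Ce^{-c/\varepsilon}\le CT^{-cC_1}$, the cosine between $p$ and $p'$ has absolute value at most $C\varepsilon\le\sqrt\varepsilon$.

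Replace both fields by step functions, sampling them on a grid of mesh $T^{-3}$. This changes the pooled vectors by $O(\sqrt m\,T^{-2})=O(1/T)$ in root mean square. There are $O(T^{3\nu})$ grid cells, so the cosine bound holds for all pairs except with probability $O(T^{6\nu-cC_1})$.

When it holds, (7) bounds the inner product by $CT^{3\nu/2}\varepsilon^{m/2}$ times the product of the two norms. By independence, this product has bounded second moment, so Cauchy–Schwarz controls the exceptional event. Since $\varepsilon^{m/2}\le T^{-C_1/2}$, both contributions are $O(1/T)$ for large $C_1$. ∎

**The network.** Work in one chart, identified with the ball of radius $10$ in $\mathbb R^d$. Fix a smooth $w$ supported in the unit ball with $\int w^2=1$, and write $w_r=r^{-d/2}w(\cdot/r)$. Put $\zeta=w_{c_0/\Lambda}^2$. By (1), if the constant $c_0$ is small, then for $|x|\le8$,
$$
\mathbb E|\zeta*f(x)|^2\asymp1,\qquad\mathbb E|\nabla(\zeta*f)(x)|^2\lesssim\Lambda^2.\tag{8}
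$$
Indeed, $\mathbb Ef(x)^2\asymp1$ and $\mathbb E|\zeta*f(x)-f(x)|^2\lesssim c_0^2$.

Choose the parameters
$$
a=\max\{\min(B,\sqrt\Lambda),(\log\log\Lambda)^5\},\qquad R=\max\{a,(\log\Lambda)^5\},\qquad r=\frac a\Lambda,\qquad s=\frac R\Lambda.
$$
For any $f\in L^2(\mathcal M)$, define
$$
\begin{aligned}
p_f(y)&=w_r(\cdot)\,(\zeta*f)(y+\cdot)\in L^2(\mathbb R^d),\\
q_f(x)&=\operatorname{Pool}\big(w_s(\cdot-x)P_{m_1}p_f\big),\\
\Phi_0(f)&=\operatorname{Pool}\big(wP_{m_2}q_f\big).
\end{aligned}
$$
The integers $m_1,m_2$ are chosen next. By Fubini's theorem, $\Phi_0$ is $C\sqrt{m_1m_2}$-Lipschitz.

**Separation.** Let $f,f'$ be independent random signals. The vector $p_f(y)$ is centered. Its Lipschitz constant in $\xi$ is $O(r^{-d/2}n^{-1/2})=O(a^{-d/2})$. By (8), Lemma 5 applies to $p_f(x+s\,\cdot)$ and $p_{f'}(x'+s\,\cdot)$, with $T=R$ and $\varepsilon=a^{-1/4}$. It gives
$$
m_1\asymp\frac{\log R}{\log a},\qquad0\le\langle\mathbb Eq_f(x),\mathbb Eq_{f'}(x')\rangle\lesssim\frac1R.
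$$

Next, $\mathbb E\|q_f(x)\|^2\asymp1$, and moving the window gives $\mathbb E\|q_f(x)-q_f(x')\|^2\lesssim s^{-2}|x-x'|^2$. The Lipschitz constant of $q_f(x)$ in $\xi$ is $O(\sqrt{m_1}R^{-d/2})$, which is at most $R^{-3/8}$. Lemma 5 therefore applies again, with $T=\Lambda$ and $\varepsilon=R^{-1/4}$. It gives
$$
m_2\asymp\frac{\log\Lambda}{\log R},\qquad\mathbb E\langle\Phi_0(f),\Phi_0(f')\rangle\lesssim\frac1\Lambda.
$$
Since $\mathbb E\|\Phi_0(f)\|^2\asymp1$, we conclude that $\mathbb E\|\Phi_0(f)-\Phi_0(f')\|^2\gtrsim1$.

**Stability.** Let $f$ be arbitrary and $\gamma=\gamma(\tau)$. We claim that
$$
\|\Phi_0(f\circ\tau)-\Phi_0(f)\|\lesssim\sqrt{m_1m_2}\,a\gamma\|f\|.\tag{9}
$$
If $a\gamma\ge1$, this follows from the Lipschitz bound. Assume $a\gamma<1$. In the chart, $\tau-\mathrm{id}$, $D\tau-I$ and $J-1$ are all $O(\gamma)$, where $J=\det D\tau$. For $|u|\le r$,
$$
\big(\zeta*(f\circ\tau)\big)(y+u)-(\zeta*f)(\tau y+u)=\int\big[\zeta(y+u-z)-J(z)\zeta(\tau y+u-\tau z)\big]f(\tau z)\,dz.
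$$
On the support of the bracket, $|y-z|\lesssim r$, so the two arguments of $\zeta$ differ by $O(\gamma r)$. The bracket is thus $O(a\gamma\Lambda^d)$ and vanishes unless $|y+u-z|\lesssim1/\Lambda$. Young's inequality gives
$$
\|p_{f\circ\tau}-p_f\circ\tau\|_{L^2(|y|\le3)}\lesssim a\gamma\|f\|.
$$

By the invariance of pooling,
$$
q_f(\tau x)=\operatorname{Pool}\big(y\mapsto J(y)^{1/2}w_s(\tau y-\tau x)P_{m_1}p_f(\tau y)\big).
$$
The window here differs from $w_s(y-x)$ by at most $C\gamma s^{-d/2}\mathbf 1_{|y-x|\le2s}$. Hence
$$
\|q_{f\circ\tau}-q_f\circ\tau\|_{L^2(|x|\le2)}\lesssim\sqrt{m_1}\,a\gamma\|f\|.
$$
The same change of variables in the last layer, where $|J^{1/2}w\circ\tau-w|\lesssim\gamma$, proves (9).

For a small constant $c$, the map $\Phi=c\min(1,B/a)(m_1m_2)^{-1/2}\Phi_0$ is therefore $B$-stable. Since $m_1m_2\asymp\log\Lambda/\log a$,
$$
V(\Lambda,B)\gtrsim\min(1,B/a)^2\,\frac{\log a}{\log\Lambda}.
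$$
This implies both assertions. ∎

### A.4 Proof of Theorem 3

**Upper bound.** The proof of Theorem 1 uses deformation stability only in Lemma 2. Under the present hypothesis, that argument gives $\|\partial_vA_k\|\lesssim\ell\|v\|_{C^{1,\alpha}}$ for smooth $v$ and $k\le\ell$.

Given $\|v\|_{W^{1,\infty}}\le1$, mollify $v$ at scale $\Lambda^{-2}$. The resulting field $\tilde v$ satisfies $\|\tilde v\|_{C^{1,\alpha}}\lesssim\Lambda^{2\alpha}$ and $\|v-\tilde v\|_\infty\lesssim\Lambda^{-2}$. Since $A_k$ is bandlimited, $\|\nabla_iA_k\|\lesssim\Lambda$, and so $\|\partial_{v-\tilde v}A_k\|\lesssim k/\Lambda$. Lemma 2 thus holds with $B=\Lambda^{2\alpha}$. The rest of the proof gives
$$
V_\alpha(\Lambda)\lesssim\alpha+\frac{\log\log\Lambda}{\log\Lambda}.
$$

**Lower bound.** Keep the chart and the functions $w,\zeta$ of Appendix A.3. Put $r=\Lambda^{-1/(1+\alpha)}$ and $a=\Lambda r=\Lambda^{\alpha/(1+\alpha)}$. We now index patches by a point $x$ and a $d\times d$ matrix $G$ near the identity:
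$$
p_f(x,G)=w_r\cdot\big(\zeta*f(x+G\,\cdot)\big),\qquad\Phi_0(f)=\operatorname{Pool}(\tilde wP_mp_f).
$$
Here $\tilde w(x,G)$ is a fixed smooth window of unit $L^2$ norm, supported in a small ball about $(0,I)$. The map $\Phi_0$ is $C\sqrt m$-Lipschitz.

For random $f$, the argument for (8) gives condition 1 of Lemma 5 with $T=\Lambda$, after rescaling this ball to unit size. The patches are centered and $O(a^{-d/2})$-Lipschitz in $\xi$. For $\Lambda\ge\Lambda_0(\alpha,\mathcal M)$, the lemma applies with $\nu=d+d^2$ and $\varepsilon=a^{-1/4}$. It gives
$$
m\lesssim1/\alpha,\qquad\mathbb E\|\Phi_0(f)-\Phi_0(f')\|^2\gtrsim1.
$$

To prove stability, we may assume that $\gamma=\gamma_\alpha(\tau)$ is below a small constant, since otherwise the Lipschitz bound suffices. Lift $\tau$ to
$$
\hat\tau(x,G)=(\tau x,D\tau(x)G).
$$
The lift moves points by $O(\gamma)$. Its differential is block triangular, with determinant $(\det D\tau)^{d+1}=1+O(\gamma)$.

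For fixed $(x,G)$, define $\sigma$ by
$$
\tau(x+Gu)=\tau x+D\tau(x)G\,\sigma(u).
$$
On $|u|\le3r$, Taylor's formula gives $|\sigma(u)-u|\lesssim\gamma r^{1+\alpha}=\gamma/\Lambda$ and $\|D\sigma-I\|\lesssim\gamma$. With $g(u)=f(\tau x+D\tau(x)Gu)$, we have
$$
p_{f\circ\tau}(x,G)-p_f(\hat\tau(x,G))=w_r\cdot\big(\zeta*(g\circ\sigma)-\zeta*g\big).
$$
The difference of convolutions acts on $g\circ\sigma$ through the kernel $\zeta(u-z)-\det D\sigma(z)\,\zeta(u-\sigma z)$. This kernel is $O(\gamma\Lambda^d)$ and vanishes unless $|u-z|\lesssim1/\Lambda$. The displayed difference therefore has norm at most
$$
C\gamma r^{-d/2}\|f\|_{L^2(|y-\tau x|\le Cr)}.
$$

Squaring and integrating over $(x,G)$ gives $\|p_{f\circ\tau}-p_f\circ\hat\tau\|_{L^2}\lesssim\gamma\|f\|$ on a neighborhood of the support of $\tilde w$. The invariance of pooling under $\hat\tau$ now yields
$$
\|\Phi_0(f\circ\tau)-\Phi_0(f)\|\lesssim\sqrt m\,\gamma\|f\|.
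$$
Thus $c\,m^{-1/2}\Phi_0$ is admissible in the definition of $V_\alpha$, and $V_\alpha(\Lambda)\gtrsim1/m\gtrsim\alpha$. ∎
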